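# THE EXACT REGRET OF FEDERATED UCB WITH UNCOORDINATED EXPLORATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In a federated multi-armed bandit (FMAB) problem, $N$ agents with different local reward means seek the arm with the best average mean and communicate every $E$ rounds. The FedUCB-UE algorithm of Yan, Xiao, Chen and Tajer lets the agents explore without coordination and sizes its confidence bonus by the largest local pull count. Its $\mathcal O(\log T)$ regret bound rests on a conjecture about the local counts. This paper determines the asymptotic regret of the algorithm on every instance with unit-variance Gaussian rewards, distinct global means, $N\ge2$ agents and $2\le M\le E$ arms. Let $a$ be the constant in the bonus, originally $8$, and let $\kappa=((N-1)E+1)/N$. The regret is $T^{1-a/(2\kappa)+o(1)}$ if $a<2\kappa$, and $(a+o(1))\sum_{m\ne1}\Delta_m^{-1}\log T$ if $a>2\kappa$, where $\Delta_m$ are the gaps. When $(N-1)(E-4)>3$, the published algorithm has polynomial regret and the conjecture is false. No choice of $a$ comes closer than a factor $\kappa$ to the Lai–Robbins constant. The cause is a rare event, since the local counts are almost surely asymptotically equal. Using their harmonic mean in the bonus removes the factor $\kappa$.

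***Index Terms*—** Federated learning, multi-armed bandit, upper confidence bound, regret lower bound

## 1. INTRODUCTION

A multi-armed bandit learner must sample every arm often enough to trust its estimates, while spending most rounds on the best arm. Upper confidence bound (UCB) algorithms do this by adding to each estimate a bonus that reflects its variance [2, 3]. In the federated problem, the value of an arm is the average of its local means. The variance of its estimate therefore depends on the sample size of every agent.

The usual approach has a common schedule fix these sample sizes. Yan *et al.* [1] proposed instead to let each agent follow its own UCB index between communications. The bonus uses the largest local count, and a catch-up rule keeps the other counts above roughly a $1/E$ fraction of it. They conjectured that the probabilities of a count falling below half of the maximum are summable over time, and they stated a logarithmic regret bound under this conjecture. We ask whether the conjecture can be removed and how far tuning can improve the bound.

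### 1.1. Related Works

**FMAB.** Shi and Shen [4] and Shi *et al.* [5] obtain logarithmic regret by scheduled elimination. The Gossip_UCB algorithm of Zhu *et al.* [6] already contains a catch-up rule based on the largest count. Réda *et al.* [7] give lower bounds for a weighted collaborative model, and their confidence widths use the exact variance of the averaged estimate. These results do not cover FedUCB-UE, and we know of no unconditional analysis of it.

**Under-exploration by a single agent.** Salomon *et al.* [8] find the worst-case polynomial regret exponent of UCB with a small bonus. Fan and Glynn [9] show that understating the variance makes the regret heavy-tailed, and in [10] they prove strong laws for the regret of a typical run. We borrow from [8, 9] the idea of starving the best arm with a few bad rewards. In our setting, bad rewards alone do not give the right exponent. The algorithm must also be driven to the most unequal counts it permits, although the agents' indices at time $t$ typically differ by only about $1/t$.

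### 1.2. Our Contribution

All results concern unit-variance Gaussian rewards, distinct global means, $N\ge2$ and $2\le M\le E$, with $T\to\infty$.

**C1)** We find the exact regret exponent of FedUCB-UE for every bonus constant, and the exact leading constant when $a>2\kappa$. The infimum of the leading constant over all tunings is $\kappa$ times the Lai–Robbins constant.

**C2)** We disprove the conjecture of [1] whenever $(N-1)(E-4)>3$. We also prove that the agents' counts of each non-optimal arm are almost surely asymptotically equal, which is more than the conjecture would imply for a typical run.

**C3)** We show that a harmonic-mean counter attains any leading constant above the Lai–Robbins constant, with the same uncoordinated local decisions.

## 2. PRELIMINARIES

There are $N\ge2$ agents and $M\ge2$ arms, and the communication period is $E\ge M$, as in [1]. The $k$-th reward that agent $i$ receives from arm $m$ is $\mu_{i,m}+\xi_{i,m,k}$, where the $\xi_{i,m,k}$ are independent standard Gaussians. We call $(\xi_{i,m,k})_k$ a *tape*. Given the past, the unread entries are again independent standard Gaussians.

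The local means are arbitrary. The global means $\mu_m\triangleq\frac1N\sum_i\mu_{i,m}$ satisfy $\mu_1>\dots>\mu_M$. Set
$$\Delta_m\triangleq\mu_1-\mu_m,\qquad K_\mu\triangleq\sum_{m\neq1}\frac1{\Delta_m},\qquad \varepsilon_0\triangleq\frac13\min_{m\ne l}|\mu_m-\mu_l| .$$

Let $n_{i,m}(t)$ and $\widehat X_{i,m}(t)$ be the number and the mean of the rewards that agent $i$ has received from arm $m$ through round $t$, including one initial pull. The regret of [1] equals
$$R(T)=\sum_{i}\sum_{m\ne1}\Delta_m\big(\mathbb E[n_{i,m}(T)]-1\big).\tag{1}$$
The benchmark is the Lai–Robbins bound [2], obtained here by raising all local means of one arm by the same amount. Any algorithm whose regret is at most $T^{o(1)}$ on all instances has $\liminf R(T)/\log T\ge2K_\mu$. We use this only for comparison.

Let $e_{i,m}(k)$ be the mean of the first $k$ entries of a tape. For a fixed vector $\mathbf k=(k_1,\dots,k_N)$, the average $e_m(\mathbf k)\triangleq\frac1N\sum_ie_{i,m}(k_i)$ is a centered Gaussian with variance
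$$v(\mathbf k)\triangleq\frac1{N^2}\sum_i\frac1{k_i}.$$
We write $\varphi$ and $\Phi$ for the standard Gaussian density and distribution function. In all asymptotic statements, $N$, $M$, $E$, $a$ and the means are fixed.

## 3. THE ALGORITHM AND ITS COUNTER

### 3.1. FedUCB-UE with a General Bonus

**Initialization.** In round $0$, every agent pulls every arm once.

**Communication.** Multiples $s$ of $E$ are communication times, and *block $s$* consists of rounds $s+1,\dots,s+E$. At time $s$, the server broadcasts for each arm the average of the local means, the largest count $n_m(s)\triangleq\max_in_{i,m}(s)$, and a *counter* $\nu_m(s)$ specified below.

**Local exploration.** Let $s\le t<s+E$. Agent $i$ has a *deficit* for arm $m$ at time $t$ if $E\,n_{i,m}(t)<n_m(s)$. If it has any deficit, then in round $t+1$ it makes a *forced* pull of one such arm, chosen at random. Otherwise it makes a *voluntary* pull of the arm that maximizes
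$$U_{i,m}(t)\triangleq\frac1N\Big(\widehat X_{i,m}(t)+\sum_{j\ne i}\widehat X_{j,m}(s)\Big)+\sqrt{\frac{a\log(t+1)}{N\,\nu_m(s)}} .\tag{2}$$
We call the two terms the *estimate* and the *bonus*. At $t=s$ the index is common to all agents, and we write it as $U_m(s)$. Ties have probability zero.

### 3.2. Two Choices of Counter

The *maximum counter* and the *harmonic counter* are, respectively,
$$\nu_m(s)=\max\{n_m(s)-2,\,1\},\qquad \nu_m(s)=\frac{N}{\sum_i1/n_{i,m}(s)} .$$
The maximum counter with $a=8$ is FedUCB-UE. When $n_m\le2$, the second term of the minimum in [1, Eq. (4)] is undefined, and we use the first.

A bonus built on the largest count $n$ treats the variance as about $1/(Nn)$. The catch-up rule tolerates the counts $(n,n/E,\dots,n/E)$, for which the variance is $\kappa/(Nn)$, where
$$\kappa\triangleq\frac{(N-1)E+1}{N}.$$
We show that this worst case governs the expected regret.

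## 4. THEORETICAL RESULTS

Section 4.1 treats the conjecture and Section 4.2 states the regret theorems. The proofs follow in Sections 4.3–4.7.

### 4.1. The Conjecture

Let $D^{\mathrm c}_{i,m}(t)$ be the event $n_{i,m}(t)<\frac12n_m(E\lfloor t/E\rfloor)-1$. Conjecture 1 of [1] asserts that $\sum_t\mathbb P\{D^{\mathrm c}_{i,m}(t)\}<\infty$ for every agent $i$ and every arm $m\ne1$.

**Theorem 1.** *In the setting of Section 2, fix $a>0$, an agent $i$ and an arm $m\neq1$.*

*(a) With the maximum counter and $E\ge3$, we have $\mathbb P\{D^{\mathrm c}_{i,m}(T)\}\ge T^{-a/(2\kappa)-o(1)}$. Hence the series diverges if $a<2\kappa$.*

*(b) With either counter, $n_{i,m}(t)/\log t\to a/(N\Delta_m^2)$ almost surely.*

For $a=8$, the condition $a<2\kappa$ is equivalent to $(N-1)(E-4)>3$. In this range the conjecture fails on every instance, although by (b) almost every run meets the events $D^{\mathrm c}_{i,m}(t)$ only finitely often.

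### 4.2. Regret

**Theorem 2.** *In the setting of Section 2, with the maximum counter and any $a>0$,*
$$\lim_{T\to\infty}\frac{\log R(T)}{\log T}=\max\Big\{1-\frac a{2\kappa},\,0\Big\},\qquad \liminf_{T\to\infty}\frac{R(T)}{\log T}\ge2\kappa K_\mu .$$
*If $a>2\kappa$, then $R(T)/\log T\to aK_\mu$.*

The conditional bound of [1] has leading term $32K_\mu\log T$. If $\kappa<4$, the published algorithm does better, with constant $8$ and without any conjecture. If $\kappa>4$, it satisfies no logarithmic bound. If $\kappa>16$, no value of $a$ attains the constant $32$.

**Theorem 3.** *In the setting of Section 2, with the harmonic counter and any $a>2$, we have $R(T)/\log T\to aK_\mu$.*

The factor $\kappa$ is therefore the cost of putting the maximum in the bonus. It is not inherent in uncoordinated exploration.

### 4.3. Auxiliary Lemmas

The first three lemmas hold for both counters.

**Lemma 1.** *The count $n_m$ increases only in blocks with a voluntary pull of $m$, and by at most $E$ per block. At each communication time $s$, we have $n_{i,m}(s)\ge n_m(s)/E-1$, and every deficit is removed in block $s$ by one forced pull. The counter is nondecreasing and satisfies $\max\{1,n_m/E-2\}\le\nu_m\le n_m$.*

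*Proof.* A forced pull leaves the local count at most $n_m(s)$, which gives the first claim. There are no deficits at time $0$. If those of time $s-E$ were removed in block $s-E$, then $n_{i,m}(s)\ge n_m(s-E)/E\ge n_m(s)/E-1$. Each deficit at time $s$ thus needs one pull, and an agent has at most $M\le E$ deficits. The claims about $\nu_m$ follow from its definition. ∎

The next two lemmas will reduce every relevant block to a contest between two arms. Let $\nu(\mathbf k)$ be the counter determined by local counts $\mathbf k$, and put
$$u_{l,\mathbf k}(t)\triangleq\mu_l+e_l(\mathbf k)+\sqrt{a\log(t+1)/(N\nu(\mathbf k))}.$$
Two distinct arms $l,l'$ are *$(\mu,\delta,D)$-separated* if there are no $t\ge0$ and $\mathbf k,\mathbf k'\in\{1,\dots,D\}^N$ for which both $u_{l,\mathbf k}(t)$ and $u_{l',\mathbf k'}(t)$ are within $\delta$ of $\mu$.

**Lemma 2.** *Conditionally on the tapes of $l'$, separation fails with probability at most $2\sqrt N D^{2N+1}\delta$.*

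*Proof.* If it fails at $\mathbf k,\mathbf k'$, eliminating $t$ gives
$$\big|\sqrt{\nu(\mathbf k)}\,(\mu_l+e_l(\mathbf k)-\mu)-\sqrt{\nu(\mathbf k')}\,(\mu_{l'}+e_{l'}(\mathbf k')-\mu)\big|\le2\sqrt D\,\delta .$$
The expression inside is conditionally Gaussian with variance at least $1/(ND)$. This event therefore has probability at most $2\sqrt ND\delta$. Sum over the $D^{2N}$ pairs. ∎

Given a reference arm $c$ and $\delta>0$, call an arm $l\ne c$ *dormant* at a communication time $s$ if no agent has a deficit for it and $U_l(s)\le\mu_c-\delta/2$.

**Lemma 3.** *Let $s'<s$ be communication times. Suppose that:*

1. *All pulls in block $s'$ are voluntary pulls of $c$.*
2. *For $t\in[s',s]$, we have $|U_{i,c}(t)-\mu_c|\le\delta/4$ for all $i$, and $\sqrt{a\log(t+1)/N}$ varies by at most $\delta/4$.*
3. *The arms other than $c$ are pairwise $(\mu_c,\delta,D)$-separated and have counts at most $D$ at time $s'$.*

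*Then all arms other than $c$, with at most one exception, are dormant at time $s$.*

*Proof.* The first round of block $s'$ shows that $U_l(s')\le\mu_c+\delta/4$ for all $l\ne c$. By separation, all but at most one of these arms have $U_l(s')<\mu_c-\delta$. By Lemma 1, such an arm has no deficit at $s'$. While nobody pulls it, it acquires no deficit and its index stays below $\mu_c-3\delta/4<U_{i,c}$. Hence nobody pulls it up to time $s$. ∎

The last lemma uses a standard total-positivity argument [11].

**Lemma 4.** *Let $Z_p$ be the partial sums of independent standard Gaussians. Set $F_0\equiv1$ and $F_q(b)\triangleq\mathbb P\{Z_p>-b\text{ for }1\le p\le q\}$. Each $F_q$ is $1$-Lipschitz, and $F_q(rb)\le rF_q(b)$ for $r\ge1$ and $b\ge0$.*

*Proof.* Conditioning on the first step gives $F_q(b)=\int_0^\infty F_{q-1}(y)\varphi(y-b)\,dy$. Thus $|F_q'|\le\int|\varphi'|<1$.

We show by induction that $F_q(b)/b$ is nonincreasing for $b>0$. This is clear for $q=0$. Let $\psi(b)=\int_0^\infty y\varphi(y-b)\,dy=b\Phi(b)+\varphi(b)$. Then $(\psi(b)/b)'=-\varphi(b)/b^2<0$.

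The ratio $F_q(b)/\psi(b)$ is the mean of the nonincreasing function $F_{q-1}(y)/y$ under the density proportional to $ye^{by-y^2/2}$ on $y>0$. This family is stochastically increasing in $b$, so $F_q/\psi$ is nonincreasing. Multiplying by $\psi(b)/b$ completes the induction. ∎

### 4.4. The Lower-Bound Construction

**Proposition 1.** *Use the maximum counter. Fix an arm $m$ and a multiple $n\ge4$ of $E$. Let $A_T$ be the event that*
$$n_m(E\lfloor T/E\rfloor)=n,\qquad n_{1,m}(T)\le n,\qquad n_{i,m}(T)\le n/E\ \text{ for } i\ge2 .$$
*Then $\mathbb P(A_T)\ge T^{-\frac a{2\kappa}\cdot\frac n{n-2}-o(1)}$.*

*Proof.* Let $c$ be the best arm other than $m$, and call the remaining arms *third arms*. Agent $1$ is the *leader* and the others are *followers*. We give arm $m$ bad rewards. Whenever its index approaches that of $c$, we perturb a few rewards of $c$ so that only the leader switches to $m$.

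Take $T$ large and set
$$L=\log T,\quad\gamma=\frac1{4n},\quad\delta=T^{-\gamma/4},\quad H=3NE\sqrt L,\quad J=n(H+1).$$
Constants may depend on $n$, and all $o(1)$ terms are uniform as $T\to\infty$.

**Step 1: the rewards of arm $m$.** Let
$$x=\sqrt{\frac{aL}{N(n-2)}}+\Delta_M,\qquad\lambda_1=\frac x\kappa,\qquad\lambda_i=\frac{Ex}\kappa\quad(i\ge2).$$
The $\lambda_i$ have average $x$. Consider the event
$$-\lambda_i-2k-1\le\xi_{i,m,k}\le-\lambda_i-2k,\tag{3}$$
imposed for $k\le n$ on the leader and for $k\le n/E$ on each follower. Its probability is at least
$$\exp\Big(-\frac{n\lambda_1^2}2-\frac{(N-1)n\lambda_2^2}{2E}-\mathcal O(\sqrt L)\Big)=\exp\Big(-\frac{Nnx^2}{2\kappa}-\mathcal O(\sqrt L)\Big)=T^{-\frac a{2\kappa}\cdot\frac n{n-2}-o(1)} .$$
Condition on any tapes of arm $m$ satisfying (3). It remains to show that $A_T$ has conditional probability at least $T^{-o(1)}$.

While only the entries in (3) are read, three facts hold.

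- (F1) Every estimate of arm $m$ lies in $[\mu_m-x-2n-1,\ \mu_m-x-2]$.
- (F2) Each new pull of $m$ lowers that agent's local mean by at least $1/n$, since the new reward is at least $1$ below all its earlier ones.
- (F3) If $n_m(s)=n$ and $s\le T$, then $U_m(s)\le\mu_c-1$. This follows from (F1) and $\mu_m-\Delta_M\le\mu_c$.

**Step 2: steering.** Define the scaled gap $y_s\triangleq Ns\,(U_c(s)-U_m(s))$. Call block $s$ *steered* if $T^\gamma\le s\le T$ and $y_s\le H$.

Define a modified law $\mathbb Q$ as follows. Each tape entry of arm $c$ read during a steered block is replaced by an independent standard Gaussian conditioned on a window. The window is $[-2NE-1,-2NE]$ for the leader's pull in round $s+1$, and $[1,2]$ for all other pulls.

Each window has probability at least $p_0=\varphi(2NE+1)$. A history with at most $J$ steered blocks therefore has true likelihood at least $p_0^{NEJ}=T^{-o(1)}$ times its likelihood under $\mathbb Q$. So it suffices to show that, with $\mathbb Q$-probability at least $1/2$, the event $A_T$ occurs and at most $J$ blocks are steered.

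We show this on the event that the original tapes have the following properties.

- $|e_{i,l}(k)|\le K_0k^{-1/3}$ for all $i$, all $l\ne m$ and all $k\ge1$.
- $|\xi_{i,c,k}|\le2\sqrt L$ for all $i$ and all $k\le T+E+1$.
- The arms other than $c$ are pairwise $(\mu_c,\delta,\lfloor L^2\rfloor)$-separated.

By the law of the iterated logarithm, the first property has probability at least $3/4$ for a large constant $K_0$. The other two have probability tending to $1$, by a union bound and Lemma 2. The rest of the argument is deterministic.

**Step 3: estimates along the run.** For $t\le T^\gamma+E$, the bonus of $m$ is at most $0.6x$. Thus $U_{i,m}(t)\le\mu_m-0.4x<\mu_c-K_0$. Hence $m$ is not pulled after round $0$ until the first communication time $s_0\ge T^\gamma$, and $y_{s_0}>0$.

The following estimates hold as long as only the entries in (3) are read from arm $m$ and at most $J$ blocks are steered. Step 4 verifies both conditions inductively.

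Suppose every local mean of an arm $l\ne m$ that is based on $k$ rewards has error at most $2K_0k^{-1/3}$. By Lemma 1, the estimates of $l$ then have error at most $\varepsilon_0$ once $n_l$ exceeds a constant $n_0$. If $n_c\le n_0$, the bonus of $c$ exceeds $2K_0$ after a constant time. So in either case $U_{i,c}\ge\mu_c-\varepsilon_0$ after a constant time. From then on, a third arm with $n_l>n_0$ is pulled voluntarily only if its bonus is at least $\varepsilon_0$. Consequently, third arms are pulled $\mathcal O(L)$ times.

The supposition holds before steering begins, so by then each agent has pulled $c$ at least $T^\gamma/2$ times. The replacements change each tape sum by $\mathcal O(L)$, so it continues to hold. For $T^\gamma/2\le t\le T+E$ we conclude that
$$n_{i,c}(t)=t-\mathcal O(L),\qquad U_{i,c}(t)=\mu_c+o(\delta),\tag{4}$$
and that there are no deficits for $c$.

Now let $s\ge T^\gamma$. By (4), a pull of $c$ with noise $z$ in block $s$ changes $Ns\,U_{i,c}$ by $z+o(1)$. At the next communication, the changes of all agents are added. Over one block, the bonus of $c$ changes by $o(1/s)$. So does the bonus of $m$ if its counter is unchanged, because $\frac d{dt}\sqrt{\log(t+1)}=\mathcal O(1/(t\sqrt L))$.

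Finally, suppose block $s$ is steered and $y_s>0$. Then $U_m(s)=\mu_c+o(\delta)$, so $m$ is not dormant. One of the preceding $\mathcal O(L)$ blocks contains only pulls of $c$, so Lemma 3 applies and every third arm is dormant. By (4), no third arm is pulled in block $s$.

**Step 4: induction over blocks.** We prove that $y_s>0$ for $s_0\le s\le T$, that only the leader pulls $m$ voluntarily, and that deficits for $m$ occur only in unsteered blocks.

*Unsteered block.* Here $y_s>H$. Pulls of $c$ and changes of the bonuses reduce the scaled gap by at most $2NE\sqrt L+o(1)<H$. Forced pulls of $m$ only increase it, by (F2). So nobody pulls $m$ voluntarily, and $y_{s+E}>0$.

*Steered block.* There are no deficits and $y_s>0$, so all agents pull $c$ in round $s+1$. The followers receive noise at least $1$ and keep pulling $c$ throughout the block. The leader's scaled gap after round $s+1$ is some $y'\le y_s-2NE+o(1)$. Since $E\ge2$, round $s+2$ belongs to the block. There are two cases.

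- **The leader pulls $c$ in round $s+2$.** Then $y'\ge0$, and its later noises are at least $1$, so it keeps pulling $c$. The other $NE-1$ noises of the block lie in $[1,2]$. Therefore $0<y_{s+E}\le y_s-1$.
- **The leader pulls $m$ in round $s+2$.** By (F3) and (4), we had $n_m(s)<n$, so this reward is covered by (3). By (F2), the leader's scaled gap rises by at least $s/n$, which is much larger than $H$. It returns to $c$ for the rest of the block, $n_m$ increases by one, and $y_{s+E}>H$. Any resulting deficits are removed in the next block, which is unsteered.

The second case occurs at most $n-1$ times, and there are at most $H$ consecutive blocks of the first case. So at most $J$ blocks are steered. A follower is forced only while its count is below $n_m/E\le n/E$, so only the entries in (3) are read. This completes the induction.

At $s=E\lfloor T/E\rfloor$, the inequality $y_s>0$ gives $U_m(s)\le\mu_c+o(1)$. If $n_m(s)<n$, then (F1) would give
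$$U_m(s)\ge\mu_m-x-2n-1+\sqrt{\frac{a\log(s+1)}{N(n-3)}}\to\infty .$$
Hence $n_m(s)=n$, and $A_T$ occurs. ∎

### 4.5. The Upper Bound

Let $W(T)$ count the blocks $s<T$ in which $U_{i,1}(t)\le\mu_1-\varepsilon_0$ for some $i$ and some $t\in[s,s+E)$. Let $G$ be the largest $k$ such that $|e_{i,m}(k)|>\varepsilon_0$ for some $i,m$, or $0$ if there is none. Gaussian tail bounds give $\mathbb E[G]<\infty$.

**Proposition 2.** *With either counter, there is a constant $C$ such that, for $m\ne1$ and $T\ge3$,*
$$n_{i,m}(T)\le C\big(\log T+G+W(T)\big).\tag{5}$$
*Let $\kappa'>\kappa$ for the maximum counter, and $\kappa'=1$ for the harmonic counter. Then*
$$\mathbb E[W(T)]=\mathcal O\Big(\sum_{t=1}^{T}t^{-a/(2\kappa')}\Big).\tag{6}$$

*Proof.* The estimate in (2) is $\mu_m+e_m(\mathbf k)$, where $k_i=n_{i,m}(t)$ and $k_j=n_{j,m}(s)$ for $j\neq i$. By Lemma 1, $\min_jk_j\ge n_m(s)/E-1$. Also $\mathbf k$ belongs to
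$$\mathcal K\triangleq\{\mathbf k:\min_jk_j\ge\max_jk_j/E-2\}.$$

Consider a voluntary pull of $m\ne1$ in a block not counted by $W$. If $n_m(s)>E(G+1)$, the estimate is at most $\mu_m+\varepsilon_0$. The bonus must then be at least $\varepsilon_0$, which forces $n_m(s)=\mathcal O(\log T)$. Lemma 1 now gives (5).

For (6), we first check that the vector $\mathbf k$ of arm $1$ satisfies
$$N\nu_1(s)\,v(\mathbf k)\le\kappa'\tag{7}$$
in all but a bounded number of blocks. For the harmonic counter this always holds, because $k_j\ge n_{j,1}(s)$.

For the maximum counter, write $n=n_1(s)$. If arm $1$ is not pulled in block $s$, there are no deficits for it. All coordinates of $\mathbf k$ are then at least $n/E$ and one is at least $n$, so the left side of (7) is at most $\kappa$. In any block with $n>E$, it is at most $\kappa n/(n-E)$, which is below $\kappa'$ once $n$ exceeds a constant $n_*$. At most $N(n_*+E)$ blocks have $n\le n_*$ and contain a pull of arm $1$.

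Under (7), the inequality $U_{i,1}(t)\le\mu_1-\varepsilon_0$ implies
$$e_1(\mathbf k)\le-\varepsilon_0-\sqrt{a\,v(\mathbf k)\log(t+1)/\kappa'}\quad\text{for some }\mathbf k\in\mathcal K .$$
This event has probability at most
$$(t+1)^{-a/(2\kappa')}\sum_{\mathbf k\in\mathcal K}e^{-\varepsilon_0^2/(2v(\mathbf k))}.$$
The series converges, because $1/v(\mathbf k)\ge N\min_jk_j$ and only polynomially many $\mathbf k\in\mathcal K$ have a given minimum. Summing over $t$ proves (6). ∎

### 4.6. Proof of Theorem 1(b)

An agent with more samples has a steadier local mean, so it tends to stay longer on an arm. We show that this reinforcement is too weak to sustain unequal counts. Fix $m\ne1$ and put $\theta=a/(N\Delta_m^2)$.

**Step 1: growth of the counts.** The following statements hold almost surely.

The estimates are bounded. If some arm had a bounded count, its index would grow like $\sqrt{\log t}$, while every arm with an unbounded count would have index $o(\sqrt{\log t})$. The latter arms would eventually receive no voluntary pulls, contradicting Lemma 1. So all local counts diverge and all estimates converge to the global means.

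It follows that $W(\infty)<\infty$. By (5), the non-optimal arms are pulled $\mathcal O(\log t)$ times. Therefore $U_{i,1}(t)=\mu_1+\mathcal O(t^{-1/3})$, and eventually there are no deficits for arm $1$.

For large $s$, some block $s'\in[s-\log^2s,s)$ contains only pulls of arm $1$. There $U_m(s')\le\mu_1+o(1)$. Conversely, a voluntary pull of $m$ requires $U_{i,m}\ge\mu_1-o(1)$. Thus
$$\nu_m(s)\ge(\theta-o(1))\log s,\tag{8}$$
$$\nu_m(s)\le(\theta+o(1))\log s\quad\text{if block $s$ has a voluntary pull of $m$.}\tag{9}$$

Apply Lemma 2 with $\mu=\mu_1$, $D=(q+1)^2$ and $\delta=2^{-q/4}$, and use the Borel–Cantelli lemma over $q$. Lemma 3 then applies at all large $s$, with $c=1$ and $\delta=s^{-1/4}$.

Write $k_i=n_{i,m}(s)$. We conclude that almost surely all large $s$ are *regular*, meaning that:

- $\sqrt{\log s}\le k_i\le\log^2s$ and $n_{i,1}(s)\ge s-\log^2s$ for all $i$;
- each current local mean has error at most its count to the power $-1/3$;
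- all non-optimal arms except at most one are dormant.

Regularity is determined by the history $\mathcal F_s$ up to time $s$.

**Step 2: a drift inequality.** Let $\tau_i$ be the number of pulls of $m$ by agent $i$ in block $s$, and let $\alpha_i(s)=\mathbb E[\tau_i\mid\mathcal F_s]/k_i$. Fix $\varepsilon>0$ and set $\eta=\varepsilon/(2E(1+\varepsilon))$. We claim that, for large regular $s$,
$$k_j\ge(1+\varepsilon)k_i\quad\Longrightarrow\quad\alpha_j(s)\le(1-\eta)\alpha_i(s)+\mathcal O(s^{-3}).\tag{10}$$
In this step, probabilities are conditional on $\mathcal F_s$ and the $o(1)$ terms are deterministic.

Agent $j$ has no deficit for $m$. Otherwise $k_j<n_m(s)/E\le k_i+1$, which is impossible for large $s$.

For $0\le\ell<E$, let $V_{i,\ell}$ be $s$ times the change in agent $i$'s local mean of arm $1$ after $\ell$ further pulls of that arm. Then $V_{i,0}=0$. The vector $(V_{i,\ell})_{1\le\ell<E}$ is Gaussian, with mean $\mathcal O(s^{-1/3})$ and covariance $\min(\ell,\ell')+\mathcal O(\log^2s/s)$. Consequently:

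- the event $\Gamma_i=\{\max_\ell|V_{i,\ell}|\le\log s\}$ fails with probability at most $s^{-3}$;
- on the cube that defines $\Gamma_i$, the densities of $V_i$ and $V_j$ have ratio $1+o(1)$.

On $\Gamma_i$, agent $i$ pulls no dormant arm. If $U_m(s)\le\mu_1-\delta/2$, then agent $j$ does not pull $m$ on $\Gamma_j$, and (10) holds. Assume otherwise. Then all other non-optimal arms are dormant, and $h\triangleq U_m(s)-U_1(s)\ge-\delta$.

Let $\sigma_i\in\{1,\dots,E,\infty\}$ be the first round of the block in which agent $i$ would prefer $m$ to arm $1$ if it had so far pulled only arm $1$ in this block. This is the same function of $V_i$ for every agent. Writing $P_q=\mathbb P\{\sigma_i\le E-q\}$, we obtain
$$\mathbb P\{\sigma_j\le E-q\}\le(1+o(1))P_q+s^{-3}.\tag{11}$$
On $\Gamma_i$, agent $i$ first pulls $m$ no later than round $\sigma_i$. On $\Gamma_j$, agent $j$ first pulls it exactly in round $\sigma_j$.

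Let $Z_p$ be the sum of agent $i$'s next $p$ tape entries for arm $m$. These sums are independent of $V_i$. On $\Gamma_i$, after $p\ge1$ pulls of $m$ in the block,
$$U_{i,m}-U_{i,1}=h+\frac{Z_p-p\,e_{i,m}(k_i)}{N(k_i+p)}+\mathcal O\Big(\frac{\log s}s\Big).$$
Put $b_i=Nk_i\max\{h,0\}$. Multiplying by $N(k_i+p)$ shows that this difference has the sign of $Z_p+(1+p/k_i)b_i+o(1)$. The same holds for agent $j$, with $b_j=rb_i$ and $r=k_j/k_i$.

So there is a deterministic $\omega=o(1)$ with the following properties for $0\le q<E$.

- On $\Gamma_i$, we have $\tau_i>q$ whenever $\sigma_i\le E-q$ and $Z_p>-b_i+\omega$ for all $1\le p\le q$.
- On $\Gamma_j$, the event $\tau_j>q$ requires that $\sigma_j\le E-q$ and that agent $j$'s first $q$ partial sums exceed $-(1+\omega)rb_i-\omega$.

Let $\Theta=\sum_{q=0}^{E-1}P_qF_q(b_i)$, so that $P_0\le\Theta\le EP_0$. Sum over $q$ and use (11). For $q=0$ use $F_0=1$, and for $q\ge1$ use Lemma 4. This gives
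$$\mathbb E[\tau_i]\ge(1-o(1))\,\Theta-\mathcal O(s^{-3}),$$
$$\mathbb E[\tau_j]\le(1+o(1))\big(P_0+r(\Theta-P_0)\big)+\mathcal O(s^{-3}).$$
Since $r\ge1+\varepsilon$,
$$\frac{P_0+r(\Theta-P_0)}r=\Theta-\Big(1-\frac1r\Big)P_0\le(1-2\eta)\Theta .$$
Dividing by $k_i$ proves (10).

**Step 3: the counts equalize.** We use a martingale argument that is standard for reinforced processes [12]. Every block with $\tau_i>0$ has a different value of $k_i$, so $\sum_s(\tau_i/k_i)^2\le E^2\pi^2/6$. The martingale $\sum_s(\tau_i/k_i-\alpha_i(s))$ is therefore bounded in $L^2$. Also $\log(1+\tau_i/k_i)=\tau_i/k_i+\mathcal O((\tau_i/k_i)^2)$. Hence
$$\log n_{i,m}(s)-\sum_{s'<s}\alpha_i(s')\quad\text{converges almost surely.}\tag{12}$$
In particular, $\sum_s\alpha_i(s)=\infty$.

Consider a stretch of late blocks during which $\log(k_j/k_i)\ge\log(1+\varepsilon)$. By (10) and (12), this logarithm changes over the stretch by at most $-\eta\sum\alpha_i+o(1)$. The $o(1)$ term tends to zero with the starting time, uniformly in the length of the stretch.

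No such stretch can be infinite. Each late stretch begins at height $\log(1+\varepsilon)+o(1)$, because the steps tend to zero. Therefore $\limsup k_j/k_i\le1+\varepsilon$. Since $i$, $j$ and $\varepsilon$ are arbitrary, $n_{i,m}/n_m\to1$. It follows that $\nu_m/n_m\to1$ for both counters.

Now (8) gives $\liminf n_m(s)/\log s\ge\theta$. Applying (9) to the last block before $s$ with a voluntary pull of $m$ gives $\limsup n_m(s)/\log s\le\theta$. ∎

### 4.7. Proofs of Theorems 1(a), 2 and 3

For Theorem 1(a), apply Proposition 1 to arm $m$, relabeling the agents so that $i$ is a follower. If $E\ge3$ and $n>6$, then $n/E<n/2-1$, so $A_T\subseteq D^{\mathrm c}_{i,m}(T)$. Let $n\to\infty$.

For Theorem 2, Proposition 1 applied to arm $1$ gives $R(T)\ge N\Delta_2(T-n)\mathbb P(A_T)$. Letting $n\to\infty$ yields $R(T)\ge T^{1-a/(2\kappa)-o(1)}$. Theorem 1(b), Fatou's lemma and (1) give $\liminf R(T)/\log T\ge aK_\mu$. Together these prove both lower bounds. Proposition 2 with $\kappa'\downarrow\kappa$ gives the matching upper bound on the exponent.

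Finally, suppose $a>2\kappa$ with the maximum counter, or $a>2$ with the harmonic counter. Then (6) gives $\mathbb E[W(\infty)]<\infty$. By (5), $n_{i,m}(T)/\log T$ is dominated by an integrable variable. Theorem 1(b) and dominated convergence yield $R(T)/\log T\to aK_\mu$. ∎

## 5. NUMERICAL EXAMPLES

The table evaluates Theorem 2 for $N=20$, the number of agents in the experiments of [1]. Those experiments use $E=10$, and also $E=20$ when testing the conjecture. The entries come from the formulas, not from simulation.

| $E$ | $\kappa$ | Regret with $a=8$ | Infimum over $a$ of the leading constant |
|---|---|---|---|
| 4 | 3.85 | $(8+o(1))K_\mu\log T$ | $7.7K_\mu$ |
| 5 | 4.8 | $T^{1/6+o(1)}$ | $9.6K_\mu$ |
| 10 | 9.55 | $T^{111/191+o(1)}$ | $19.1K_\mu$ |
| 20 | 19.05 | $T^{301/381+o(1)}$ | $38.1K_\mu$ |

With the harmonic counter, the infimum is $2K_\mu$ in every row. For $E=10$, the published algorithm already has regret growing faster than $\sqrt T$ on a fixed instance.

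This does not contradict the simulations in [1]. By Theorem 1(b), almost every run has logarithmic regret, and the polynomial term comes from runs of vanishing probability. Our construction also has large constants, so it makes no claim about the horizons simulated there.

## 6. CONCLUSIONS

For Gaussian rewards with distinct global means, the expected regret of FedUCB-UE is set by the largest imbalance that its catch-up rule tolerates, even though the counts almost surely equalize. This imbalance moves the critical bonus constant from $2$ to $2\kappa$, refutes the conjecture of [1] when $(N-1)(E-4)>3$, and limits every retuning to $\kappa$ times the Lai–Robbins constant. The harmonic counter removes the loss. We have not determined the precise order of the regret at $a=2\kappa$, or whether the conjectured series converges when $a\ge2\kappa$.
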